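\documentclass[10pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\uno{\mathbf 1}
\def\vol{\mathrm{vol}\,}
\def\t{\mathsf T}
\def\ep{\varepsilon}
\def\R{\mathbb R}
\def\Diag{\mathrm{Diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Null models and connected nodal domains of modularity matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One of the two sign classes of a leading eigenvector of a generalized modularity matrix $A+W-\sigma vv^\t$ is always connected. We ask which null models $P$ can replace the rank-one term. Given a connected graph and a symmetric $P$ with positive off-diagonal entries, we prove that the conclusion holds for all edge weights, all diagonal $W$ and all connected induced subgraphs if and only if $P$ fulfills certain inequalities $p_{ij}p_{kl}\geq p_{ik}p_{jl}$ determined by the graph. On paths and cycles they define a full-dimensional family of null models. On almost all graphs they force $A+W-P$ to be a generalized modularity matrix. We also exhibit unweighted trees on $n$ nodes where, for Barber's bipartite modularity, both sign classes have $n/2-O(\log n)$ components.
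\end{abstract}

\begin{keyword}
Community detection, modularity matrix, null model, nodal domains.

\MSC 05C50, 15A18, 15B48
\end{keyword}

\end{frontmatter}

\section{Introduction}

Suppose that we divide a network in two by comparing its links with those predicted by some model of chance. Whatever else a community should be, we would like it to be in one piece. Does the choice of the model decide whether this happens?

In the spectral approach to modularity \cite{newman-eigenvectors,newman-modularity} the prediction is a matrix $P$, called the null model, and the network is divided according to the signs in a leading eigenvector of $A-P$, where $A$ is the adjacency matrix. Fasino and Tudisco proved that one of the two parts is connected when $P$ is the Newman--Girvan null model \cite{FT14}. In \cite{FT16} they extended that result to every \emph{generalized modularity matrix}
\begin{equation}\label{eq:gmm}
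   M=A+W-\sigma vv^\t ,
\end{equation}
where the graph is connected, $W$ is diagonal, $\sigma>0$ and $0\neq v\geq0$. That class was abstracted from a list of examples. To our knowledge, nobody has asked whether it is the full range of validity of the theorem, although several null models in common use fall outside it.

Here we answer that question for null models with positive off-diagonal entries. Our main result, Theorem \ref{thm:main}, gives for each connected graph a necessary and sufficient condition on $P$ for the connectivity statement to hold under all edge weights, all diagonal terms and on all connected induced subgraphs. The condition involves four nodes at a time and is linear in $\log p_{ij}$. Its sufficiency only needs nonnegative entries, and allows for multiple eigenvalues and zeros in the eigenvector. On paths, cycles and trees it yields null models not covered by \cite{FT16}. On almost every graph it yields a converse instead: in the above sense, generalized modularity matrices are characterized by their nodal domain theorem.

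The plan is the following. Section \ref{sec:motivations} discusses earlier work and sets up the problem, and Section \ref{sec:main} contains the proof of the main result. We then describe some admissible null models (Section \ref{sec:examples}), derive two converse theorems (Section \ref{sec:converse}), and show how badly connectivity can fail for the bipartite and directed modularity matrices (Section \ref{sec:barber}). Some open questions are collected in Section \ref{sec:conclusions}.

\subsection{Notations and preliminaries}

Graphs are finite and undirected, with node set $V=\{1,\dots,n\}$. Since weights will vary, we keep them apart from the graph: an \emph{adjacency matrix of $G$} is any symmetric nonnegative matrix $A$ such that, for $i\neq j$, we have $a_{ij}>0$ exactly when $ij$ is an edge. Diagonal entries represent loops and are allowed. Moreover:
\begin{itemize}
\item $G(S)$ is the subgraph induced by $S\subseteq V$, and $B(S)$ is the corresponding principal submatrix of a matrix $B$. We call $S$ connected if $G(S)$ is.
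\item $\uno$ is the all-ones vector, $\uno_S$ the characteristic vector of $S$, and $\circ$ the entrywise product. We put $d=A\uno$ and $\vol G=\uno^\t d$.
\item $\lambda_1(B)$ is the largest eigenvalue of a symmetric matrix $B$. Its eigenvectors are the \emph{leading} eigenvectors.
\item We abbreviate $\{i:x_i\geq0\}$ as $\{x\geq0\}$, and so on. If $y$ has no zero entries, its \emph{nodal domains} are the components of $\{y>0\}$ and of $\{y<0\}$.
\item A \emph{null model} is a symmetric matrix $P$ with $p_{ij}\geq0$ for $i\ne j$. It is \emph{positive} if these inequalities are strict.
\end{itemize}

For a symmetric matrix $B$ and a vector $y$ we consider the quadratic form
\begin{equation}\label{eq:q}
   q_{B,y}(c)=-\sum_{i<j}b_{ij}y_iy_j(c_i-c_j)^2
   =(y\circ c)^\t B(y\circ c)-\sum_i y_i(By)_ic_i^2 .
\end{equation}
The second equality follows by expanding the squares and is a standard tool in nodal domain theory \cite{DGLS,duval-reiner}. The form is linear in $B$ and does not depend on its diagonal. A quadratic form in the differences $c_i-c_j$ will be called \emph{definite} if it is positive at every nonconstant $c$. This property is stable under small perturbations. We need two simple facts.
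\begin{itemize}
\item Call $y$ \emph{attainable for $B$} if it has no zero entries and $q_{B,y}$ is definite. A vector $y$ without zero entries is attainable if and only if, for some diagonal $D$, the matrix $B+D$ is positive semidefinite with kernel spanned by $y$. To see this, choose $D$ so that $(B+D)y=0$ and apply \eqref{eq:q} to $B+D$. Equivalently, $y$ spans the leading eigenspace of $W-B$ for some diagonal $W$.
\item (Finsler's lemma) Let $f_0,f_1,f_2$ be quadratic forms in the differences $c_i-c_j$. Suppose that $f_0\geq0$, and that $f_1(c)>0$ for every nonconstant $c$ with $f_0(c)=0$. Then $f_0+\ep f_1+\ep^2f_2$ is definite for all small $\ep>0$. Indeed, unit vectors orthogonal to $\uno$ violating the claim would accumulate at a point where $f_0=0$ and $f_1\leq0$.
\end{itemize}

\section{Motivations and overview}\label{sec:motivations}

\subsection{Known nodal domain theorems}

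Our starting point is the following counterpart of a theorem by Fiedler \cite{fiedler}: if $x$ is a leading eigenvector of \eqref{eq:gmm} and $v^\t x\geq0$, then $\{x\geq0\}$ is connected \cite[Sect.~3]{FT16}. The other side may be disconnected \cite{FT14}. The proof uses the rank-one term twice, to get the inequality $(A+W)x\geq\lambda_1(M)x$ and to interlace the eigenvalues of $M$ with those of $A+W$. Neither step is available for a general null model.

Nodal domain theorems for arbitrary symmetric matrices have since been obtained by Mohammadian \cite{mohammadian}, Ge and Liu \cite{ge-liu}, McKenzie and Urschel \cite{mckenzie-urschel} and Lin \cite{lin}. They measure connectivity in the signed graph of the matrix itself. For $A+W-P$ with $P$ positive, this places two nonadjacent nodes with opposite signs in the same domain. Hence those theorems do not address connectivity in $G$, which is what matters in community detection \cite{leiden}.

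\subsection{Null models of higher rank}\label{sec:models}

For spatial networks one uses null models of the form $p_{ij}=v_iv_jf(\rho_{ij})$, where $\rho$ is a distance \cite{expert}. More generally, any symmetric matrix $P$ whose entries are all positive can be fitted to the degrees of a network. In fact, for each $d>0$ there is a unique diagonal matrix $\Delta$ with positive diagonal such that $\Delta P\Delta\uno=d$, see \cite{marshall-olkin,sinkhorn}. With $d=A\uno$ this defines the degree-preserving modularity matrix
\begin{equation}\label{eq:fitted}
   M_P(A)=A-\Delta P\Delta .
\end{equation}
The choice $P=\uno\uno^\t$ gives the Newman--Girvan matrix $A-dd^\t/\vol G$.

For a bipartite graph with sides marked by $s\in\{\pm1\}^n$, Barber's modularity matrix \cite{barber} can be written as
\begin{equation}\label{eq:barber}
   M_{\mathrm B}=A-\frac{dd^\t-\delta\delta^\t}{\vol G},\qquad \delta=s\circ d .
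\end{equation}
The symmetrized modularity matrix of a directed graph, due to Leicht and Newman \cite{leicht-newman}, has the same expression. In that case $A$ counts the arcs in both directions and $\delta$ is the vector of outdegrees minus indegrees. The two matrices coincide if all edges are directed from one side to the other.

\subsection{Admissible null models and crossing quadruples}

When the spectral method is applied recursively, a group $U$ is bisected by means of the submatrix $M(U)$ plus a diagonal correction \cite{newman-modularity}. This suggests that we let the subgraph vary along with the diagonal term.

\begin{definition}
A vector $x$ is \emph{split} in $G$ if each of $\{x\geq0\}$ and $\{x\leq0\}$ has at least two components. A null model $P$ is \emph{admissible} for $G$ if, for every connected $U\subseteq V$, every adjacency matrix $A$ of $G(U)$ and every diagonal $W$, no leading eigenvector of $A+W-P(U)$ is split in $G(U)$.
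\end{definition}

We shall compare this spectral property with a combinatorial one.

\begin{definition}\label{def:crossing}
A quadruple $(i,j;k,l)$ of distinct nodes is \emph{crossing} in $G$ if there are pairwise disjoint connected sets $S_1\ni i$, $S_2\ni j$, $T_1\ni k$, $T_2\ni l$, whose union is connected, such that no edge joins $S_1$ to $S_2$ and no edge joins $T_1$ to $T_2$. A null model $P$ fulfills the \emph{four-point condition} on $G$ if
\begin{equation}\label{eq:4p}
   p_{ij}p_{kl}\geq p_{ik}p_{jl}\qquad\text{for every crossing }(i,j;k,l).
\end{equation}
\end{definition}

Since $k$ and $l$ can be exchanged, \eqref{eq:4p} also gives $p_{ij}p_{kl}\geq p_{il}p_{jk}$. The differences between these products are the tetrads of factor analysis \cite{spearman}. All of them vanish when $P=\sigma vv^\t$.

\section{A four-point criterion for nodal domains}\label{sec:main}

To prove that \eqref{eq:4p} implies admissibility, we contract the nodal domains of a split eigenvector to single nodes. We then shrink the resulting bipartite graph until a violation of \eqref{eq:4p} appears. The first lemma allows us to contract. Quotients of this kind are customary in the subject, see in particular \cite{lin}.

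\begin{lemma}\label{lem:quotient}
Let $V_1,\dots,V_r$ be pairwise disjoint connected sets in $G$, and let $u_\alpha\geq0$ be a nonzero vector supported in $V_\alpha$. Let $\hat G$ be the graph on $\{1,\dots,r\}$ where $\alpha\neq\beta$ are adjacent if an edge joins $V_\alpha$ to $V_\beta$. For a null model $P$ let $\hat P=(u_\alpha^\t Pu_\beta)$.
\begin{enumerate}
\item If $P$ fulfills the four-point condition on $G$ then $\hat P$ fulfills it on $\hat G$.
\item If $s\in\{\pm1\}^r$, $y=\sum_\alpha s_\alpha u_\alpha$, and $c$ takes the value $\hat c_\alpha$ on $V_\alpha$ for each $\alpha$, then $q_{\hat P,s}(\hat c)=q_{P,y}(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\alpha,\beta;\gamma,\eta)$ be crossing in $\hat G$. In the four sets of Definition \ref{def:crossing}, replace each node of $\hat G$ by the subset of $V$ it represents. This shows that every $(i,j;k,l)$ in $V_\alpha\times V_\beta\times V_\gamma\times V_\eta$ is crossing in $G$. Multiplying \eqref{eq:4p} by $(u_\alpha)_i(u_\beta)_j(u_\gamma)_k(u_\eta)_l$ and summing gives the first claim. The second is obtained by grouping the terms of the first sum in \eqref{eq:q}.
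\end{proof}

Next we dispose of zero entries and multiple eigenvalues. The idea of giving signs to the zeros of an eigenvector appears for generalized Laplacians in \cite{urschel} and, by means of perturbations, in \cite{FLS}.

\begin{lemma}\label{lem:zeros}
Let $A$ be an adjacency matrix of a connected graph $G$, let $W$ be diagonal and let $P$ be a null model. Suppose that $M=A+W-P$ has a split leading eigenvector. Then there is a split vector $y$ without zero entries such that $q_{P,y}(c)>0$ for every nonconstant $c$ which is constant on each nodal domain of $y$.
\end{lemma}

\begin{proof}
Let $x$ be the eigenvector, $Z=\{x=0\}$ and $X=V\setminus Z$. The matrix $N=\lambda_1(M)I-M$ is positive semidefinite and $Nx=0$. On each component of $Z$ set $\xi=1$ if that component has a neighbor in $\{x<0\}$, and $\xi=-1$ otherwise. By semidefiniteness, the columns of the block of $N$ indexed by $X\times Z$ lie in the range of $N(X)$. Hence we can extend $\xi$ to $V$ so that
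\[
   (N\xi)_i=0\qquad\text{for all }i\in X .
\]
Let $y=x+\ep\xi$. For small $\ep>0$ this vector has the signs of $x$ on $X$ and those of $\xi$ on $Z$.

We check that $y$ is split. A component of $\{x\geq0\}$ which is contained in $Z$ is a component of $Z$, and it has a neighbor in $\{x<0\}$ because $G$ is connected. So $y>0$ there. A component of $\{x\leq0\}$ which is contained in $Z$ is a component of $Z$ with no such neighbor, so $y<0$ there. Thus $\{y>0\}$ is a subset of $\{x\geq0\}$ meeting all of its components, and the same holds for $\{y<0\}$ and $\{x\leq0\}$. Both sets are therefore disconnected.

In what follows $\kappa_1,\kappa_2,\kappa_3$ are positive constants independent of $\ep$ and $c$. Since $Ny=\ep N\xi$ vanishes on $X$, formula \eqref{eq:q} gives
\[
   q_{N,y}(c)\geq-\ep^2\sum_{i\in Z}\xi_i(N\xi)_ic_i^2\geq-\kappa_1\ep^2\|c\|^2 .
\]
Let $c$ be constant on the nodal domains of $y$. Subtracting a constant, we may assume $\uno^\t c=0$. If $ij$ is an edge with $c_i\neq c_j$ then $y_iy_j<0$. Moreover $i$ or $j$ lies in $X$, since $\xi$ is constant on the components of $Z$. Hence $-a_{ij}y_iy_j\geq\kappa_2\ep$. As $G$ is connected,
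\[
   q_{A,y}(c)\geq\kappa_2\ep\sum_{ij\text{ edge}}(c_i-c_j)^2\geq\kappa_3\ep\|c\|^2 .
\]
Outside the diagonal we have $P=N+A$. Thus $q_{P,y}(c)\geq(\kappa_3\ep-\kappa_1\ep^2)\|c\|^2$, and it suffices to take $\ep$ small.
\end{proof}

Tetrads enter through the next lemma. Its test vectors come from the effective resistance criterion for the semidefiniteness of signed Laplacians, see e.g.\ \cite{chen}.

\begin{lemma}\label{lem:four}
Let $y$ be attainable for a null model $P$, and let $\{y>0\}=S_1\cup S_2$ and $\{y<0\}=T_1\cup T_2$ be partitions into nonempty sets. Then there are $i\in S_1$, $j\in S_2$, $k\in T_1$, $l\in T_2$ such that
$p_{ij}p_{kl}<\max\{p_{ik}p_{jl},\,p_{il}p_{jk}\}$.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_4$ be the restrictions of $|y|$ to $S_1,S_2,T_1,T_2$, extended by zero, and let $\pi_{\alpha\beta}=u_\alpha^\t Pu_\beta$. Evaluating $q_{P,y}$ on vectors which are constant on the four sets, we get
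\[
   \sum_{\alpha=1,2}\ \sum_{\beta=3,4}\pi_{\alpha\beta}(c_\alpha-c_\beta)^2>
   \pi_{12}(c_1-c_2)^2+\pi_{34}(c_3-c_4)^2
\]
for all nonconstant $c\in\R^4$. Put
\[
   r_1=\pi_{13}+\pi_{14},\quad r_2=\pi_{23}+\pi_{24},\quad
   r_3=\pi_{13}+\pi_{23},\quad r_4=\pi_{14}+\pi_{24},
\]
and $\tau=r_1+r_2=r_3+r_4$. The choice $c=(1,1,0,0)$ shows that $\tau>0$. The choices $(r_2,-r_1,0,0)$ and $(0,0,r_4,-r_3)$ give $\pi_{12}<r_1r_2/\tau$ and $\pi_{34}<r_3r_4/\tau$.

Exchanging $T_1$ and $T_2$ if necessary, assume $\theta=(\pi_{13}\pi_{24}-\pi_{14}\pi_{23})/\tau\geq0$. By direct expansion, $r_1r_3/\tau=\pi_{13}-\theta$ and $r_2r_4/\tau=\pi_{24}-\theta$. Both numbers are nonnegative, whence
\[
   \pi_{12}\pi_{34}<(\pi_{13}-\theta)(\pi_{24}-\theta)\leq\pi_{13}\pi_{24}.
\]
This means that the sum of $|y_iy_jy_ky_l|(p_{ij}p_{kl}-p_{ik}p_{jl})$ over $S_1\times S_2\times T_1\times T_2$ is negative. So one of its terms is negative.
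\end{proof}

The quadruple just found need not be crossing. To overcome this difficulty, we show that some node can always be removed without changing the signs of the others, and that a node of our choice can be spared.

\begin{lemma}\label{lem:delete}
Let $y$ be attainable for a symmetric matrix $B$ of order $n\geq3$, and let $h\in V$. Then there are a node $z\neq h$ and a vector $y'$, attainable for $B(V\setminus\{z\})$, which has the same signs as $y$ on $V\setminus\{z\}$.
\end{lemma}

\begin{proof}
Apply a similarity with a diagonal matrix of signs, change the diagonal of $B$, and rescale $y$. Listing $h$ first, we may then assume that
\[
   B=\begin{pmatrix}\beta&-b^\t\\-b&H\end{pmatrix},\qquad
   y=\begin{pmatrix}1\\w\end{pmatrix},\qquad w>0,
\]
and that $B$ is positive semidefinite with kernel spanned by $y$. In particular, $H$ is positive definite and $Hw=b$. Consider the polyhedron
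\[
   \Pi=\{u\in\R^{n-1}:u\geq0,\ Hu\leq b\}.
\]
It is bounded, because its points fulfill $u^\t Hu\leq b^\t u$. It contains $w-\ep H^{-1}\uno$ in its interior for small $\ep>0$. So $\Pi$ is a polytope of dimension $n-1$ and has at least $n$ facets. The inequalities $Hu\leq b$ account for at most $n-1$ of them. Hence some facet lies in a hyperplane $u_z=0$. Take $u$ in the relative interior of that facet, so that all entries of $u$ other than $u_z$ are positive.

Obtain $H',b',u'$ by deleting the index $z$. We have $u'>0$ and $H'u'\leq b'$, so that $(H'+D)u'=b'$ for some nonnegative diagonal $D$. In the matrix
\[
   \begin{pmatrix}(b')^\t u'&-(b')^\t\\-b'&H'+D\end{pmatrix}
\]
the block $H'+D$ is positive definite and its Schur complement is zero. Thus the matrix is positive semidefinite with kernel spanned by $y'=(1,u')$. Outside the diagonal it agrees with $B(V\setminus\{z\})$.
\end{proof}

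\begin{lemma}\label{lem:core}
Let $G$ be a connected bipartite graph whose sides $S$ and $T$ have at least two nodes each. If a null model $P$ fulfills the four-point condition on $G$, then no vector which is positive on $S$ and negative on $T$ is attainable for $P$.
\end{lemma}

\begin{proof}
Take a counterexample with the least number of nodes. Note that, for distinct $i,j\in S$ and distinct $k,l\in T$, the quadruple $(i,j;k,l)$ is crossing whenever the set $\{i,j,k,l\}$ is connected.

Suppose first that $S=\{i,j\}$. Then $i$ and $j$ have a common neighbor $k$, and $\{i,j,k,l\}$ is connected for every $l\in T\setminus\{k\}$. Lemma \ref{lem:four} with $S_1=\{i\}$ and $T_1=\{k\}$ contradicts \eqref{eq:4p}. Hence $|S|\geq3$ and, by symmetry, $|T|\geq3$.

Call a node \emph{full} if it is adjacent to the whole opposite side. If $i\in S$ and $k\in T$ are both full, then $l,i,k,j$ is a path for all $j\in S\setminus\{i\}$ and $l\in T\setminus\{k\}$. Lemma \ref{lem:four} with $S_1=\{i\}$ and $T_1=\{k\}$ again contradicts \eqref{eq:4p}. So all full nodes lie on the same side.

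Let $h$ be a full node if there is one, and any node otherwise. Take $z\neq h$ and $y'$ from Lemma \ref{lem:delete}. If $z$ is full, then $h$ is another full node on the same side. In that case $G(V\setminus\{z\})$ is connected and, with $y'$, is a smaller counterexample.

If $z$ is not full, contract $z$ and all its neighbors to a single node. The resulting graph $\hat G$ is connected and bipartite. The side of $z$ has lost only $z$, while the other side consists of the new node and the nodes of that side not adjacent to $z$. So both sides have at least two nodes. Extend $y'$ by $y'_z=0$ and apply Lemma \ref{lem:quotient}, taking as $u_\alpha$ the restrictions of $|y'|$ to the contracted set and to the remaining singletons. Then $\hat P$ fulfills the four-point condition on $\hat G$, and the vector $s$ of signs marking the two sides is attainable for $\hat P$. This is again a smaller counterexample.
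\end{proof}

The last lemma serves for the opposite implication.

\begin{lemma}\label{lem:hubs}
Let $P$ be a positive null model and let $i,j,k,l$ be distinct nodes with $p_{ij}p_{kl}<p_{ik}p_{jl}$. Then some vector $y$ with $y_i,y_j>0>y_k,y_l$ is attainable for $P$.
\end{lemma}

\begin{proof}
Choose $t$ with $p_{ij}/p_{jl}<t<p_{ik}/p_{kl}$ such that $g_h=tp_{hl}-p_{hi}$ is nonzero for all $h\neq i,l$. Then $g_j>0>g_k$. Set $y_i=1$, $y_l=-t$ and $y_h=\ep g_h$ otherwise. We have $q_{P,y}=f_0+\ep f_1+\ep^2f_2$, where $f_2$ does not depend on $\ep$ and
\[
   f_0(c)=tp_{il}(c_i-c_l)^2,\qquad
   f_1(c)=\sum_{h\neq i,l}g_h\big[tp_{hl}(c_h-c_l)^2-p_{hi}(c_h-c_i)^2\big].
\]
If $c_i=c_l$ then $f_1(c)=\sum_hg_h^2(c_h-c_i)^2$, which is positive unless $c$ is constant. The claim follows from Finsler's lemma.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be a connected graph. Every null model fulfilling the four-point condition on $G$ is admissible for $G$. Conversely, every positive null model which is admissible for $G$ fulfills the four-point condition.
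\end{theorem}

\begin{proof}
Assume \eqref{eq:4p}. This condition passes to induced subgraphs, so it is enough to consider $U=V$. Suppose that $A+W-P$ has a split leading eigenvector, and take $y$ from Lemma \ref{lem:zeros}. Apply Lemma \ref{lem:quotient} to the nodal domains of $y$ and the corresponding restrictions of $|y|$, and let $s$ list the signs of the domains. The graph $\hat G$ is connected and bipartite, with sides $\{s>0\}$ and $\{s<0\}$ having at least two nodes each. Moreover, $\hat P$ fulfills the four-point condition and $s$ is attainable for $\hat P$. This contradicts Lemma \ref{lem:core}.

Now let $P$ be positive, and let \eqref{eq:4p} fail at a crossing quadruple $(i,j;k,l)$. Take $S_1,S_2,T_1,T_2$ as in Definition \ref{def:crossing} and let $U$ be their union. Apply Lemma \ref{lem:hubs} to the $4\times4$ matrix $P(\{i,j,k,l\})$. Extend the resulting vector to a vector $y$ on $U$, with the value $\eta>0$ on the rest of $S_1\cup S_2$ and $-\eta$ on the rest of $T_1\cup T_2$. Clearly $y$ is split in $G(U)$.

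Let $\mathcal C$ be the space of vectors which are constant on each of the four sets. The restriction of $q_{P(U),y}$ to $\mathcal C$ is definite for $\eta=0$, hence also for some $\eta>0$, which we fix. Let $A_0$ be the $0/1$ matrix of the edges inside the four sets, and $A_1$ that of the other edges of $G(U)$. The form $-q_{A_0,y}$ is nonnegative and vanishes exactly on $\mathcal C$. By Finsler's lemma, $y$ is attainable for $P(U)-\ep^{-1}A_0$ if $\ep>0$ is small. It remains attainable for $P(U)-A$, where $A=\ep^{-1}A_0+\ep'A_1$ and $\ep'>0$ is small. Thus $y$ spans the leading eigenspace of $A+W-P(U)$ for some diagonal $W$, and $P$ is not admissible.
\end{proof}

\begin{remark}\label{rem:subgraphs}
The subgraphs in the definition of admissibility are needed for the converse. For example, if a node is adjacent to all the others then no vector is split in $G$ itself. On a tree or a cycle, however, the four sets of a crossing quadruple can be enlarged to cover $V$, by adding each component of the complement to one set adjacent to it. On those graphs the counterexample above can therefore be built with $U=V$.
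\end{remark}

\subsection*{An application to recursive bisection}

\begin{corollary}
Let $A$ be an adjacency matrix of a connected graph $G$, let $W$ be diagonal, and let $P$ fulfill the four-point condition on $G$. Whenever the recursive spectral method for $A+W-P$ processes a connected group, the leading eigenvector $x$ can be oriented so that $\{x\geq0\}$ is nonempty and connected.
\end{corollary}

\begin{proof}
The matrix used on a group $U$ is $A(U)+W'-P(U)$ with $W'$ diagonal, so $x$ is not split by Theorem \ref{thm:main}. If one of $\{x\geq0\}$ and $\{x\leq0\}$ is empty then the other is $U$.
\end{proof}

For $P=\sigma vv^\t$ we recover the existence of a connected side from \cite{FT16}. That paper also identifies the side through the sign of $v^\t x$, and we do not claim such a rule in general.

\section{Some admissible null models}\label{sec:examples}

By Theorem \ref{thm:main}, the positive admissible null models of a connected graph form a polyhedral cone in the coordinates $\log p_{ij}$, $i<j$. This yields a closure property which is not apparent from the definition.

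\begin{corollary}\label{cor:hadamard}
Let $P$ and $P'$ be positive null models, admissible for a connected graph $G$. If $\alpha,\beta\geq0$ and $v>0$, then any null model with off-diagonal entries $v_iv_j\,p_{ij}^\alpha(p'_{ij})^\beta$ is admissible for $G$.
\end{corollary}

\begin{proof}
The inequalities \eqref{eq:4p} are preserved by these operations.
\end{proof}

\begin{corollary}\label{cor:path}
Let $G$ be the path or the cycle $1,2,\dots,n$. A positive null model $P$ is admissible for $G$ if and only if
\[
   p_{ij}p_{kl}\geq\max\{p_{ik}p_{jl},\,p_{il}p_{jk}\}
   \qquad\text{whenever }i<k<j<l .
\]
\end{corollary}

\begin{proof}
The four sets in Definition \ref{def:crossing} must be consecutive arcs, with the sets $S_\alpha$ and $T_\beta$ alternating. Conversely, if the pairs $\{i,j\}$ and $\{k,l\}$ alternate along $G$, then $G$ can be cut into four such arcs. So the crossing quadruples are exactly the alternating ones.
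\end{proof}

After taking logarithms these are Kalmanson's inequalities, known from the travelling salesman problem \cite{kalmanson}. They are all strict for $p_{ij}=|i-j|$, because
\[
   (j-i)(l-k)=(k-i)(l-j)+(l-i)(j-k).
\]
Hence paths and cycles have an open set of admissible null models. It has $\binom n2$ off-diagonal parameters, against the $n$ parameters of $\sigma vv^\t$.

\begin{corollary}
Let $G$ be a tree, let $\rho_{ij}$ be the distance from $i$ to $j$ with respect to any nonnegative edge lengths, and let $v>0$. Then $p_{ij}=v_iv_j\exp(\rho_{ij})$ is admissible for $G$.
\end{corollary}

\begin{proof}
We need $\rho_{ij}+\rho_{kl}\geq\rho_{ik}+\rho_{jl}$ for each crossing $(i,j;k,l)$. An edge contributes to the left side at least as much as to the right side, unless it separates $\{i,j\}$ from $\{k,l\}$. Suppose that some edge does so. At most one of $S_1,S_2,T_1,T_2$ contains both its ends, so by symmetry assume that $T_1$ and $T_2$ do not. Then $T_1\cup T_2$ lies on one side of the edge. Each of $S_1,S_2$ is connected, has a node on the other side, and has a neighbor in $T_1\cup T_2$. Hence both contain the end of the edge on the side of $i$ and $j$, which is impossible.
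\end{proof}

Null models that decay with the graph distance $\rho$ behave in the opposite way. Let $p_{ij}=v_iv_jf(\rho_{ij})$, where $v>0$, $f>0$ and $f(1)>f(2)$. If $i,k,j,l$ is an induced path, then \eqref{eq:4p} requires $f(2)^2\geq f(1)^2$. So $P$ is not admissible as soon as $G$ has an induced path on four nodes.

\section{When rank one is necessary}\label{sec:converse}

We now give two converses to the theorem of \cite{FT16}. Both rely on a variant of the classical one-factor argument \cite{spearman}. By a \emph{nonedge} we mean a pair of distinct nonadjacent nodes.

\begin{lemma}\label{lem:spearman}
Let $G$ be a graph in which, for every set $X$ of at most three nodes, some node outside $X$ has no neighbor in $X$. Let $P$ be a positive null model such that $p_{ij}p_{kl}=p_{ik}p_{jl}$ whenever $i,j,k,l$ are distinct and $ij,kl,ik,jl$ are nonedges. Then there is $v>0$ such that $p_{ij}=v_iv_j$ for every nonedge $ij$.
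\end{lemma}

\begin{proof}
For each $i$ choose $j,l$ such that $ij,il,jl$ are nonedges, and set $v_i=(p_{ij}p_{il}/p_{jl})^{1/2}$. If $k,l$ is another possible choice then $p_{ij}/p_{jl}=p_{ik}/p_{kl}$ by hypothesis, so two choices sharing a node give the same value. Any two choices $\{j,l\}$ and $\{j',l'\}$ are linked through $\{j,h\}$ and $\{j',h\}$, where $h$ is provided by $X=\{i,j,j'\}$. Hence $v_i$ is well defined. For a nonedge $ij$, take $l$ provided by $X=\{i,j\}$. Then
$v_i^2v_j^2=(p_{ij}p_{il}/p_{jl})(p_{ij}p_{jl}/p_{il})=p_{ij}^2$.
\end{proof}

In the first converse the graph is allowed to vary. No subgraphs are involved, and the last statement shows that the arbitrary diagonal term can be dropped too, provided that loops are allowed.

\begin{theorem}\label{thm:all}
Let $P$ be a symmetric matrix of order $n\geq4$ with all entries positive. The following are equivalent.
\begin{enumerate}
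\item There is $v>0$ such that $p_{ij}=v_iv_j$ for all $i\neq j$.
\item For every adjacency matrix $A$ of a connected graph on $V$ and every diagonal $W$, no leading eigenvector of $A+W-P$ is split.
\item For every adjacency matrix $A$ of a connected graph on $V$, loops being allowed, no leading eigenvector of the degree-preserving matrix $M_P(A)$ in \eqref{eq:fitted} is split.
\end{enumerate}
\end{theorem}

\begin{proof}
Under the first statement, all tetrads of $P$ and of $\Delta P\Delta$ vanish. So the other two follow from Theorem \ref{thm:main}, or from \cite{FT16}.

Suppose that the first statement fails. Lemma \ref{lem:spearman}, applied to the graph without edges, gives distinct nodes with $p_{ij}p_{kl}<p_{ik}p_{jl}$. Take $y$ from Lemma \ref{lem:hubs}, and a diagonal $D$ such that $N=P+D$ is positive semidefinite with kernel spanned by $y$. Let $G$ be a path through all nodes which starts with $i,k,j,l$, with $0/1$ adjacency matrix $A_0$ and Laplacian $L_0=\Diag(A_0\uno)-A_0$. Every vector with the signs of $y$ is split in $G$. For small $\ep>0$ the matrix $\ep A_0-N$ has a leading eigenvector with those signs, so the second statement fails.

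For the third we scale $N$ as in \cite{marshall-olkin}. Since $y$ has entries of both signs, there is $\kappa>0$ such that $w^\t Nw\geq\kappa\|w\|^2$ for all $w\geq0$. Hence $w^\t Nw-2\sum_h\log w_h$ attains its minimum at some $w>0$, where $w_h(Nw)_h=1$ for all $h$. Put $\Delta=\Diag(w)$ and $d=\Delta P\Delta\uno$. The matrix $M_0=I-\Delta N\Delta$ has zero row sums and agrees with $-\Delta P\Delta$ outside the diagonal. Therefore
\[
   M_0=\Diag(d)-\Delta P\Delta .
\]
Its largest eigenvalue is $1$, it is simple, and its eigenvector is $\Delta^{-1}y$. For small $\ep>0$ the matrix $A=\Diag(d)-\ep L_0$ is an adjacency matrix of $G$ with degree vector $d$. So $M_P(A)=M_0-\ep L_0$, and this matrix has a leading eigenvector with the signs of $y$.
\end{proof}

The second converse shows that a single, sufficiently well connected graph already forces the form \eqref{eq:gmm}. We use Jung's theorem \cite{jung}: given four distinct nodes $a,a',b,b'$ of a $6$-connected graph, there are disjoint paths from $a$ to $a'$ and from $b$ to $b'$. For $X\subseteq V$, let $G_X$ be obtained from $G$ by deleting $X$ and all its neighbors.

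\begin{theorem}\label{thm:single}
Suppose that, for every set $X$ of at most three nodes, $G_X$ is $6$-connected and every node outside $X$ has at least four neighbors in $G_X$. Then a positive null model $P$ is admissible for $G$ if and only if there is $v>0$ such that
\begin{equation}\label{eq:rigid}
   p_{ij}=v_iv_j\ \text{ on nonedges},\qquad p_{ij}\leq v_iv_j\ \text{ on edges}.
\end{equation}
In that case, for every adjacency matrix $A$ of $G$ and every diagonal $W$, the matrix $A+W-P$ is a generalized modularity matrix of $G$ with modified edge weights.
\end{theorem}

\begin{proof}
If $(i,j;k,l)$ is crossing then $ij$ and $kl$ are nonedges, so \eqref{eq:rigid} implies \eqref{eq:4p}. Moreover, the off-diagonal part of $vv^\t-P$ is then nonnegative and supported on the edges. It can be absorbed in $A$, which proves the last assertion.

For necessity, we claim that $(i,j;k,l)$ is crossing for any two disjoint nonedges $ij$ and $kl$. Choose a neighbor $i'\neq k$ of $i$ in $G_{\{j,l\}}$, and a neighbor $l'\neq j$ of $l$ in $G_{\{i,k\}}$. The nodes $i',k,l',j$ are distinct and different from $i$ and $l$. Let $H=G_{\{i,l\}}$. Represent each of these four nodes by itself if it lies in $H$, and by a neighbor in $H$ otherwise. By hypothesis the representatives can be chosen distinct.

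By Jung's theorem, $H$ contains two disjoint paths, one joining the representatives of $i',k$ and the other those of $l',j$. Extend them to a partition of the nodes of $H$ into connected sets $H_1$ and $H_2$, and put
\[
   S_1=\{i\},\quad S_2=H_2\cup\{l',j\},\quad T_1=H_1\cup\{i',k\},\quad T_2=\{l\}.
\]
These sets are disjoint and connected, and their union is connected. No node of $S_2$ is adjacent to $i$, and no node of $T_1$ is adjacent to $l$. This proves the claim.

Let $P$ be admissible. If $i,j,k,l$ are distinct and $ij,kl,ik,jl$ are nonedges, then both $(i,j;k,l)$ and $(i,k;j,l)$ are crossing. By Theorem \ref{thm:main} we get $p_{ij}p_{kl}=p_{ik}p_{jl}$, and Lemma \ref{lem:spearman} gives the equalities in \eqref{eq:rigid}. Finally, for an edge $ik$ choose $j$ in $G_{\{i,k\}}$ and $l$ in $G_{\{i,j,k\}}$. Then \eqref{eq:4p} reads $v_iv_jv_kv_l\geq p_{ik}v_jv_l$, as required.
\end{proof}

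\begin{corollary}
There is a constant $C$ such that, if $C\log n/n\leq\theta\leq1/2$, the random graph with $n$ nodes and edge probability $\theta$ fulfills the hypotheses of Theorem \ref{thm:single} with probability tending to $1$. In particular, almost all graphs do.
\end{corollary}

\begin{proof}
Fix $X$ and reveal the edges incident to it. Each other node belongs to $G_X$ independently with probability at least $1/8$. By Chernoff's bound $G_X$ has at least $n/10$ nodes, except with probability $e^{-\Omega(n)}$. The remaining edges are still independent. Hence a given node outside $X$ has fewer than four neighbors in $G_X$ with probability $e^{-\Omega(n\theta)}$. If a given set of at most five nodes is removed from $G_X$, then at least $n/11$ nodes remain for large $n$, and they induce a disconnected graph with probability at most
\[
   \sum_{r\geq1}n^r(1-\theta)^{rn/22}\leq2ne^{-n\theta/22}.
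\]
By the union bound, the total probability of failure is at most $O(n^9)\,e^{-\Omega(n\theta)}$. This tends to zero if $C$ is large enough.
\end{proof}

\section{Bipartite and directed modularity}\label{sec:barber}

Our counterexamples so far use specially chosen weights and diagonal terms. We close by showing that the matrix \eqref{eq:barber} fails with no such help, and by a wide margin. Here $Q(S)=\uno_S^\t M_{\mathrm B}\uno_S$.

\begin{theorem}\label{thm:barber}
Let $G$ be the unweighted tree on $n=L+10$ nodes obtained from the path $1,\dots,L$ by attaching five leaves to each end. If $L$ is even and large enough then $\lambda_1(M_{\mathrm B})$ is simple, and its eigenvector $x$ can be oriented so that $s_ix_i>0$ for all but at most $2\log_2n+24$ nodes. Consequently, each of $\{x\geq0\}$ and $\{x\leq0\}$ has $n/2-O(\log n)$ components. Moreover $Q(\{x\geq0\})=O(\log n)$, whereas $\max_SQ(S)\geq(n-3)/2$.
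\end{theorem}

\begin{proof}
We have $\vol G=2(n-1)$, and we may take $s_j=(-1)^{j-1}$ on the path. Let $R$ be the permutation matrix of the reflection of the tree. Since $L$ is even, $Rd=d$ and $R\delta=-\delta$, so $R$ commutes with $M_{\mathrm B}$.

Define $w^\pm_j=2^{1-j}\pm2^{j-L}$ on the path, and give each leaf $2/5$ of the value at its neighbor. Then $Rw^\pm=\pm w^\pm$. The vector $Aw^\pm-\frac52w^\pm$ vanishes except at the nodes $1$ and $L$, where it has modulus $3\cdot2^{-L}$. As $w^+>0$ and $w_1^+=w_L^+\geq1$, the Collatz--Wielandt bound gives
\[
   \lambda_1(A)\leq\tfrac52+3\cdot2^{-L}.
\]
Furthermore $d^\t w^-=0$ and, for $L\to\infty$,
\[
   \delta^\t w^-\to2\Big(-2+6+2\sum_{r\geq1}(-\tfrac12)^r\Big)=\tfrac{20}3,\qquad
   \|w^-\|^2\to2\big(\tfrac45+\tfrac43\big)=\tfrac{64}{15}.
\]
Let $\mu=\lambda_1(M_{\mathrm B})$. The Rayleigh quotient of $w^-$ yields $\mu\geq\frac52+(\frac{125}{24}+o(1))/n$. Thus, for large $L$,
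\[
   \mu>\tfrac52,\qquad \lambda_1(A)+\frac1n\leq\mu\leq\lambda_1(A)+\frac{\|d\|^2}{\vol G}\leq9 .
\]

Any unit leading eigenvector $x$ fulfills $\mu\leq\lambda_1(A)+(\delta^\t x)^2/\vol G$, whence $|\delta^\t x|\geq1$. No leading eigenvector is orthogonal to $\delta$, so $\mu$ is simple and $Rx=\pm x$. The plus sign would give $\delta^\t x=0$. Therefore $Rx=-x$ and $d^\t x=0$. Orient $x$ so that $1\leq\delta^\t x\leq\vol G$, and put
\[
   \kappa=\frac{2\,\delta^\t x}{(\mu+2)\vol G},\qquad\text{so that}\quad\frac1{11n}\leq\kappa\leq1 .
\]
For $1<j<L$ the eigenvalue equation is $\mu x_j=x_{j-1}+x_{j+1}+(\mu+2)\kappa s_j$. Hence the numbers $e_j=x_j-\kappa s_j$ fulfill $\mu e_j=e_{j-1}+e_{j+1}$, and $|e_1|,|e_L|\leq2$.

Each of the two sequences $f_j=2w_j^+\pm e_j$ is nonnegative at $j=1,L$ and fulfills $\mu f_j\geq f_{j-1}+f_{j+1}$ in between. Since $\mu>2$, it cannot have a negative minimum. Consequently
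\[
   |x_j-\kappa s_j|\leq2w_j^+\leq2^{3-r},\qquad r=\min\{j,L+1-j\}.
\]
If $r\geq\log_2n+7$, the right side is at most $1/(16n)<\kappa$, and so $s_jx_j>0$. The exceptions are at most $2\log_2n+14$ nodes of the path and the ten leaves. Elsewhere the signs of $x$ alternate, which gives the number of components.

Finally, $As=-\delta$, $d^\t s=\delta^\t\uno=0$ and $\delta^\t s=\vol G$, so that $M_{\mathrm B}\uno=M_{\mathrm B}s=0$. Thus $M_{\mathrm B}$ annihilates the characteristic vector of $\{s>0\}$, which differs from that of $\{x\geq0\}$ in $O(\log n)$ entries. As $\|M_{\mathrm B}\|_2$ is bounded, $Q(\{x\geq0\})=O(\log n)$. If instead $S$ is one of the halves obtained by cutting the middle edge, then
\[
   Q(S)\geq\uno_S^\t A\uno_S-\frac{(d^\t\uno_S)^2}{\vol G}=(n-2)-\frac{n-1}2=\frac{n-3}2 .\qedhere
\]
\end{proof}

By Section \ref{sec:models}, the theorem also holds for the Leicht--Newman matrix of this tree, once all edges are directed from one side to the other. On the same tree the Newman--Girvan matrix produces a connected part.

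\section{Conclusions}\label{sec:conclusions}

For positive null models, the four-point condition describes exactly when the spectral method has a connected side for all weights, diagonal terms and connected induced subgraphs. On paths and cycles this leaves far more freedom than rank one. On almost all graphs it leaves none, so the class isolated in \cite{FT16} is the natural setting of its nodal domain theorem.

We do not know an exact criterion for null models with zero off-diagonal entries, nor one for a general graph when its subgraphs are left out of the definition. It would also be useful to know whether admissibility can be decided in polynomial time, and whether a simple rule tells which of the two sides is connected.

\end{document}
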